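\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TaQ}{TaQ}

\title{Solving arbitrary parametric linear matrix inequalities\\ with formulas of nearly optimal degree}
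\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_0+x_1A_1+\cdots+x_nA_n\succeq0$ be a linear matrix inequality (LMI) of size $m$ whose coefficients are polynomials of degree $d$ in $t$ parameters. For generic inputs, Naldi, Safey El Din, Taylor and Wang compute a formula for a dense subset of the feasible parameters. We compute a formula for the exact feasible set of every input. Its polynomials have degree at most $10m^3dD$, where $D=D(m,n)\le 2^{O(m^2)}$ is given by the algebraic degree of semidefinite programming. We prove that degree $dD$ is necessary for all $m,n,t,d$, even to describe a dense subset. The algorithm is probabilistic. Its arithmetic cost is $\binom{10m^3dD+t}{t}(ntD)^{O(1)}$ up to logarithmic factors, while a densely encoded output can require $\binom{dD+t}{t}$ coefficients. With polynomials encoded by straight-line programs, the cost is linear in the input length plus $(nD)^{O(1)}$, for any number of parameters.
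\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
Let $m\ge2$ and $n,t,d\ge1$ be integers, and put $N=\binom{m+1}{2}$. The input is a parametric linear matrix $A=A_0+x_1A_1+\cdots+x_nA_n$. Each $A_i$ is symmetric of size $m$, with entries of degree at most $d$ in $\Q[y]=\Q[y_1,\dots,y_t]$. Its set of feasible parameters is
\[
\cP=\{y\in\R^t\mid \exists x\in\R^n,\ A(y,x)\succeq0\}.
\]
A \emph{formula} is a Boolean combination of sign conditions on polynomials with rational coefficients. Its \emph{size} is the number of its sign conditions and connectives.

\begin{problem}[Exact feasibility]\label{prob:exact}
Given $A$, compute a formula defining $\cP$.
\end{problem}

\begin{problem}[Generic feasibility \cite{NSTW}]\label{prob:generic}
Given $A$, compute a formula defining a dense subset of $\cP$.
\end{problem}

\paragraph{Prior works}
One-block quantifier elimination \cite{BPRQE} solves Problem~\ref{prob:exact} in $(md)^{O(nt)}$ operations, with output polynomials of degree $(md)^{O(n)}$. Without parameters, feasibility can be decided in $n^{O(1)}m^{O(\min(n,m^2))}$ operations \cite{PK}, and exact algorithms using the determinantal structure are given in \cite{HNS16,HNS21}.

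The closest result is due to Naldi, Safey El Din, Taylor and Wang \cite[Th.~1.1]{NSTW}. For \emph{generic} $A$, and with probabilistic subroutines, they solve Problem~\ref{prob:generic} in
\begin{equation}\label{eq:old}
2^{O(mt)}n^{O(1)}(md)^{O(t)}(\delta^\star\Delta^\star)^{O(t)},
\qquad
\delta^\star\in n^{O(m^2)},\quad
\Delta^\star\in e^{O(m^2\log m)}n^{O(1)}d^{O(m^2+t)}t^{O(1)}
\end{equation}
operations in $\Q$. Their analysis reduces to real root counting for one univariate polynomial; see \cite{Cor} for a recent treatment of this approach for general systems. For generic dense systems, Le and Safey El Din \cite{LS} showed that Hermite matrices in a basis of low-degree monomials have minors of degree nearly linear in the B\'ezout number. This is extended to inequalities in \cite{GS}. As noted in \cite{NSTW}, the systems arising there from LMIs violate the assumptions behind these bounds.

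The \emph{algebraic degree of semidefinite programming} $\delta(k,m,r)$ of Nie, Ranestad and Sturmfels \cite{NRS} counts the complex critical points of rank $r$ of a generic program of size $m$ in $k$ variables. It is known to govern the degree of several algebraic boundaries attached to spectrahedra \cite{SiSt,FS,JS}. An equation of the boundary does not, however, describe the set itself.

\paragraph{Contributions}
We determine, within a factor $10m^3$, the degree needed for either problem. Put
\[
D=\max\{k\,\delta(k,m,r)\mid 1\le k\le\min(n+1,N-1),\ 1\le r\le m-1\}.
\]
The notation $\tilde O$ hides polylogarithmic factors in its argument.

\begin{theorem}\label{thm:main}
There is a probabilistic algorithm that solves Problem~\ref{prob:exact} for every input $A$. The output has size $(nD)^{O(1)}$ and its polynomials have degree at most $10m^3dD$.
\begin{enumerate}
\item If polynomials are encoded densely, the number of arithmetic operations in $\Q$ is
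\begin{equation}\label{eq:new}
(nD)^{O(1)}\;\tilde O\!\left(t\binom{10m^3dD+t}{t}\right).
\end{equation}
\item If $A$ is given by a straight-line program of length $\ell$, and the output polynomials are also given by a straight-line program, it is $O(\ell)+(nD)^{O(1)}$.
\end{enumerate}
Randomness occurs only in a precomputation that depends on $(m,n)$ alone and succeeds with probability at least $3/4$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $m\ge2$ and $n,t,d\ge1$, there is an input $A$ such that every formula solving Problem~\ref{prob:generic} contains a polynomial of degree at least $dD$. The dense encoding of this polynomial has at least $\Lambda=\binom{dD+t}{t}$ coefficients.
\end{theorem}

With $\nu=\min(n,N)$, one has $D=(eN/\nu)^{\Theta(\nu)}$ by Lemma~\ref{lem:size}. Hence \eqref{eq:new} is at most
\[
n^{O(1)}\,(eN/\nu)^{O(\nu t)}\,\tilde O(d^t)\ \subset\ n^{O(1)}\,2^{O(m^2t)}\,\tilde O(d^t).
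\]
Compared with \eqref{eq:old}, the exponent of $n$ drops from $O(m^2t)$ to an absolute constant, that of $d$ drops from $O(m^2t+t^2)$ to $t$, and $m^{O(m^2t)}$ becomes $2^{O(m^2t)}$.

The main point is that the degree is \emph{linear} in $D$. The usual bound for the subresultants of a univariate polynomial of degree $D$, with coefficients of degree $dD$, is of order $dD^2$, and any such loss is raised to the power $t$. By contrast, \eqref{eq:new} is at most $(nD)^{O(1)}\tilde O(t(10m^3)^t\Lambda)$. If $m,n,t$ tend to infinity with $t\le\sqrt D$, then $\log m=o(\log D)$ and $\Lambda\ge D^{t/2}$, so the cost is $n^{O(1)}\Lambda^{1+o(1)}$.

As in \cite{NSTW}, we apply Hermite's quadratic form to a set of critical points. From \cite{LS} we take the idea of working with monomials of low degree. We show that polynomials of degree $N$ interpolate the critical points, and we bound degrees by counting poles along a line. Degenerate instances are reduced to generic ones \emph{without enlarging the matrices or adding variables}, so the algebraic degree does not grow. All costs are arithmetic. We make no claim on bit complexity or practical performance.

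\paragraph{Plan of the paper}
Section~\ref{sec:prelim} introduces the critical points. Section~\ref{sec:lmi} builds a feasibility formula from them, and Section~\ref{sec:param} gives the algorithm. Section~\ref{sec:reg} proves the regularity lemma used there. Theorem~\ref{thm:main} is proved in Section~\ref{sec:complexity} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions}

Let $\Sym\cong\CC^N$ be the space of complex symmetric matrices of size $m$, with the bilinear form $\langle X,Z\rangle=\tr(XZ)$. A property is \emph{generic} if it holds on a non-empty Zariski open set. A \emph{straight-line program} is a sequence of additions, subtractions and multiplications, starting from variables and rational constants.

\paragraph{Feasibility}
A tuple $(C_0,\dots,C_k)$ of real symmetric matrices is \emph{feasible} if $C(x)=C_0+\sum x_iC_i\succeq0$ for some real $x$, and \emph{strictly feasible} if $C(x)\succ0$ for some real $x$. It is \emph{robustly infeasible} if
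\[
x_0\ge0,\qquad x_0C_0+\cdots+x_kC_k\succeq0
\]
has only the zero solution. Strict feasibility is an open condition. So is robust infeasibility, by compactness of the unit sphere.

\subsection{Complementarity varieties and critical points}

Let $W=\{(X,Z)\in\Sym^2\mid XZ=0\}$. For $0\le r\le m$, let $W_r^\circ\subset W$ consist of the pairs of ranks $(r,m-r)$, and let $W_r$ be its closure. Let $J_r$ be the diagonal matrix with $r$ ones followed by zeros. The action $(X,Z)\mapsto(UXU^T,U^{-T}ZU^{-1})$ of $\mathrm{GL}_m(\CC)$ brings $X$ to some $J_r$, and $Z$ is then an arbitrary symmetric block of size $m-r$. Hence $W=\bigcup_rW_r$, and $W_r^\circ$ is the orbit of $(J_r,I-J_r)$. It is smooth and irreducible of dimension $N$.

Fix $k$ with $1\le k\le N-1$, and let $\cA_k=\Sym^{k+1}\times\CC^k$. For $a=(A_0,\dots,A_k,b)\in\cA_k$, put
\begin{align*}
\cE_a&=A_0+\operatorname{span}(A_1,\dots,A_k),\\
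\cF_a&=\{Z\in\Sym\mid\langle A_i,Z\rangle=b_i,\ 1\le i\le k\},\\
V_a&=W\cap(\cE_a\times\cF_a).
\end{align*}
The points of $V_a$ are the critical points of the program $\min\{b^Tx\mid A(x)\succeq0\}$. We write $\cX_a$ for the projection of $V_a$ on the first factor. Put $\delta_k=\sum_{r=1}^{m-1}\delta(k,m,r)$ and $\delta_0=1$.

\begin{theorem}[{\cite[Th.~3, 7 and 10]{NRS}}]\label{thm:nrs}\leavevmode
\begin{enumerate}
\item If $a$ is real and both $\cE_a$ and $\cF_a$ contain real positive definite matrices, then $V_a$ contains a pair of real positive semidefinite matrices.
\item For generic $a$, the set $V_a$ has $\delta_k$ points, of which $\delta(k,m,r)$ lie in $W_r^\circ$.
\item If $\cE,\cF\subset\Sym$ are independent generic affine subspaces of dimensions $k$ and $N-k$, then $W\cap(\cE\times\cF)$ has $\delta_k$ points.
\end{enumerate}
\end{theorem}

Item 3 is the affine form of the description of $\delta(k,m,r)$ as a bidegree. It also holds for $k=0$, where $X$ is invertible and $Z=0$.

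Over a suitable Zariski open subset of $\cA_k$, the sets $V_a$ form an unramified covering defined over $\Q$. In particular, a symmetric polynomial with rational coefficients in the points of $V_a$ is an element of $\Q(a)$. The next lemma is proved in Section~\ref{sec:reg}.

\begin{lemma}\label{lem:reg}
For generic $a\in\cA_k$, the following holds.
\begin{enumerate}
\item Each point of $V_a$ is a nonsingular solution of the $N$ equations $XZ+ZX=0$ on the $N$-dimensional space $\cE_a\times\cF_a$.
\item The projection $V_a\to\cX_a$ is bijective, and every function $\cX_a\to\CC$ is the restriction of a polynomial of degree at most $N$.
\end{enumerate}
\end{lemma}

\section{Formulas for LMIs}\label{sec:lmi}

We keep $k$ fixed, with $1\le k\le N-1$, and treat the entries of the matrices as free variables.

\subsection{Hermite's quadratic form}

Put $\kappa(X,X')=(1+\langle X,X'\rangle)^N$. For a polynomial $g$ on $\Sym$ with rational coefficients, define $h_{g,j}\in\Q(a)$ by
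\begin{equation}\label{eq:h}
\det\Bigl(I+\lambda\,\bigl(g(X)\kappa(X,X')\bigr)_{X,X'\in\cX_a}\Bigr)=\sum_{j=0}^{\delta_k}h_{g,j}(a)\,\lambda^j .
\end{equation}
For real $a$, the Tarski query $\TaQ(g,a)$ is the sum of $\sign g(X)$ over the real points $X\in\cX_a$. The following is a form of Hermite's theorem \cite[Ch.~4]{BPR}.

\begin{lemma}\label{lem:hermite}
For generic real $a$, we have $\TaQ(g,a)=\sum_{j<\delta_k}\sign\bigl(h_{g,j}(a)h_{g,j+1}(a)\bigr)$.
\end{lemma}

\begin{proof}
By the multinomial theorem, $\kappa(X,X')=\sum_i\phi_i(X)\phi_i(X')$, where the $\phi_i$ are positive real multiples of all monomials of degree at most $N$. Let $\mathsf M=(\phi_i(X))_{X,i}$ and $\mathsf G=\operatorname{diag}(g(X))$. Then $H=\mathsf M^T\mathsf G\mathsf M$ is the real symmetric matrix of the form
\[
p\mapsto\sum_{X\in\cX_a}g(X)p(X)^2
\]
on real polynomials of degree at most $N$. By Lemma~\ref{lem:reg}, the values of $p$ can be prescribed freely, subject to compatibility with conjugation. A real point contributes $\sign g(X)$ to the signature. A conjugate pair contributes the form $z\mapsto2\operatorname{Re}(g(X)z^2)$, of signature $0$. So $H$ has signature $\TaQ(g,a)$.

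The polynomial \eqref{eq:h} is $\chi(\lambda)=\det(I+\lambda\mathsf G\mathsf M\mathsf M^T)=\det(I+\lambda H)$. It is real-rooted and $\chi(0)=1$. Write $h_j$ for its coefficients. By Descartes' rule, the numbers of positive and of negative eigenvalues of $H$ are the numbers of sign changes in $((-1)^jh_j)_j$ and in $(h_j)_j$, respectively.

Consider consecutive non-zero coefficients $h_j,h_{j'}$. If $j'-j$ is odd, they contribute $1$ to the sum of these two numbers and $\sign(h_jh_{j'})$ to their difference. If $j'-j$ is even, they contribute at most $2$ to the sum and $0$ to the difference. The sum equals $\deg\chi=\sum(j'-j)$, so every odd gap equals $1$. The formula follows.
\end{proof}

\subsection{Real root counting}

We want to detect a real $X\in\cX_a$ with $X+I\succ0$. This means that the leading principal minors $g_1,\dots,g_m$ of $X+I$ are positive. Querying all $2^m$ products is too expensive when $n$ is small, so we use a small-bias set in the manner of \cite{AGHP}.

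Let $q$ be the least power of $2$ larger than $m\delta_k$, and let $\Tr:\F_q\to\F_2$ be the trace. For $u,v\in\F_q$, put
\[
g_{u,v}=\prod_{i=1}^m g_i^{\alpha_i},\qquad \alpha_i\in\{1,2\},\quad \alpha_i\equiv\Tr(u^{i-1}v)\pmod 2,
\]
with $u^0=1$. Note that $\deg g_{u,v}\le2N$. We abbreviate $h_{g_{u,v},j}$ to $h_{u,v,j}$.

\begin{lemma}\label{lem:count}
For generic real $a$, there is a real $X\in\cX_a$ with $X+I\succ0$ if and only if
\begin{equation}\label{eq:threshold}
\sum_{u,v\in\F_q}\ \sum_{j<\delta_k}\sign\bigl(h_{u,v,j}(a)h_{u,v,j+1}(a)\bigr)\ \ge\ q^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hermite}, the left side is the sum of $S(X)=\sum_{u,v}\sign g_{u,v}(X)$ over the real $X\in\cX_a$. If some $g_i(X)$ vanishes, then $S(X)=0$. Otherwise write $\sign g_i(X)=(-1)^{\epsilon_i}$ and $p(u)=\sum_i\epsilon_iu^{i-1}\in\F_2[u]$. Then
\[
S(X)=\sum_{u,v}(-1)^{\Tr(vp(u))}=q\cdot\#\{u\in\F_q\mid p(u)=0\}.
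\]
Thus $S(X)=q^2$ if $X+I\succ0$, and $0\le S(X)\le(m-1)q$ in all other cases. We conclude since $\delta_k(m-1)q<q^2$.
\end{proof}

Write each non-zero $h_{u,v,j}$ in lowest terms, and let $\cH_k\subset\Q[a]$ be the set of all numerators and denominators. Where no element of $\cH_k$ vanishes, \eqref{eq:threshold} is a threshold condition on products of four signs. Threshold functions have explicit Boolean formulas of polynomial size \cite[Ch.~3]{Weg}. So, at such points, \eqref{eq:threshold} is expressed by a formula $\Gamma_k$ of size $(m\delta_k)^{O(1)}$ in the conditions $P>0$, $P\in\cH_k$.

\begin{lemma}\label{lem:open}
Let $a\in\cA_k$ be real, with $P(a)\ne0$ for all $P\in\cH_k$.
\begin{enumerate}
\item If $A_1,\dots,A_k$ are linearly independent and both $\cE_a$ and $\cF_a$ contain real positive definite matrices, then $\Gamma_k(a)$ is true.
\item If $(A_0+I,A_1,\dots,A_k)$ is robustly infeasible, then $\Gamma_k(a)$ is false.
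\end{enumerate}
\end{lemma}

\begin{proof}
Both hypotheses are open and $\Gamma_k$ is constant near $a$, so we may assume that $a$ is generic. In the first case, $\cX_a$ contains a real $X\succeq0$ by Theorem~\ref{thm:nrs}. In the second, no real $X\in\cE_a$ satisfies $X+I\succ0$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{From generic to arbitrary instances}

Let $C=(C_0,\dots,C_k)$ be real, with $C_1,\dots,C_k$ linearly independent. For real $\rho,\tau$, define $B=(B_0,\dots,B_k)$ by
\[
B(x)=\tau\,C(x)+\bigl(\rho-\tr C(x)\bigr)I .
\]
Thus $B_i=\tau C_i-\tr(C_i)I$ for $i\ge1$. These $k$ matrices are independent when $\tau>m$.

\begin{lemma}\label{lem:penalty}
Take $\rho>0$ large enough, and then $\tau$ large enough. If $C$ is feasible, then $B$ is strictly feasible. Otherwise $B$ is robustly infeasible.
\end{lemma}

\begin{proof}
If $C(x)\succeq0$, $\rho>\tr C(x)$ and $\tau>0$, then $B(x)\succ0$. Now let $C$ be infeasible, fix $\rho>0$, and let $\tau\ge2m$. Suppose that $\sum_{i\ge0}x_iB_i\succeq0$ with $(x_0,x)\ne0$ and $x_0\in\{0,1\}$.

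If $x_0=0$, then $X=\sum_{i\ge1}x_iC_i$ is non-zero and $\tau X\succeq\tr(X)I$. Taking traces gives $\tr X\ge0$, so $X\succeq0$. Then $\tr X>0$, so $X\succ0$. This makes $C$ feasible, a contradiction.

Hence $x_0=1$, and $X=C(x)$ satisfies $\tau X\succeq(\tr X-\rho)I$. Since $X\not\succeq0$, we have $\tr X<\rho$. Taking traces gives $(\tau-m)\tr X\ge-m\rho$, so $\tr X\ge-\rho$. Therefore $X\succeq-(2\rho/\tau)I$. Together with $\tr X<\rho$, this bounds $X$ independently of $\tau$. If such an $X$ existed for arbitrarily large $\tau$, a limit point would be a positive semidefinite matrix in the closed set $C(\R^k)$, which is impossible.
\end{proof}

Put $w(C,\rho,\tau)=(B_0,\dots,B_k,(\tr B_i)_{1\le i\le k})\in\cA_k$. It has degree at most $1$ in each of $C$, $\rho$ and $\tau$. Fix a rational point $G_k\in\cA_k$ at which no element of $\cH_k$ vanishes. For $P\in\cH_k$, expand
\begin{equation}\label{eq:expand}
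P\bigl(G_k+s\,w(C,\rho,\tau)\bigr)=\sum_{0\le i,j,l\le\deg P}P_{ijl}(C)\,s^i\tau^j\rho^l .
\end{equation}
Then $\deg P_{ijl}\le\deg P$, and $P_{000}=P(G_k)\ne0$. Let $\Psi_k(C)$ be obtained from $\Gamma_k$ by replacing each condition $P>0$ with the condition that the non-zero $P_{ijl}(C)$ of lexicographically largest index $(i,j,l)$ is positive.

\begin{proposition}\label{prop:psi}
If $C$ is real and $C_1,\dots,C_k$ are linearly independent, then $\Psi_k(C)$ holds if and only if $C$ is feasible.
\end{proposition}

\begin{proof}
Choose successively $\rho$, $\tau$ and $s$ large enough, and let $a=G_k+sw$. For every $P\in\cH_k$, the value $P(a)$ is non-zero and has the sign of the lexicographically leading coefficient in \eqref{eq:expand}. So $\Psi_k(C)$ is equivalent to $\Gamma_k(a)$.

If $C$ is feasible, then $w$ satisfies the first hypothesis of Lemma~\ref{lem:open}, because $B$ is strictly feasible and $I\in\cF_w$. This hypothesis is open and invariant under positive scaling. As $a/s\to w$ when $s\to\infty$, it holds for $a$, and $\Gamma_k(a)$ is true.

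If $C$ is infeasible, write $a=(A_0,\dots,A_k,b)$. Then $(A_0+I,A_1,\dots,A_k)/s$ tends to the robustly infeasible tuple $B$. So the second hypothesis holds, and $\Gamma_k(a)$ is false.
\end{proof}

The proposition extends to $k=0$ and $k=N$. We let $\Psi_0(C_0)$ state that all coefficients of $\det(C_0+\lambda I)$ are non-negative, and we let $\Psi_N$ be \texttt{true}.

\section{Algorithm for parametric LMIs}\label{sec:param}

\subsection{Principles}

The span of $A_1(y),\dots,A_n(y)$ varies with $y$. To avoid enumerating all subfamilies, we use the rank-preserving matrices of Gabizon and Raz \cite{GR}. Put $C_i^\theta=\sum_{j=1}^n\theta^{ij}A_j$.

\begin{lemma}\label{lem:rank}
If real matrices $A_1,\dots,A_n$ span a space of dimension $k\ge1$, then $C_1^\theta,\dots,C_k^\theta$ form a basis of it for some $\theta\in\{1,\dots,nk^2+1\}$.
\end{lemma}

\begin{proof}
By Gaussian elimination, the span has a basis in which the coordinates of $\sum_jT^jA_j$ are non-zero polynomials $p_1,\dots,p_k$ of degrees $d_1<\dots<d_k\le n$. By the rearrangement inequality, $\det(p_l(T^i))_{i,l}$ has degree exactly $\sum_i i\,d_i$. It thus has at most $nk^2$ roots.
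\end{proof}

With $\nu=\min(n,N)$, define a formula in the entries of $A_0,\dots,A_n$ by
\begin{equation}\label{eq:universal}
\Psi=\Psi_0(A_0)\ \vee\ \bigvee_{k=1}^{\nu}\ \bigvee_{\theta=1}^{nk^2+1}
\Bigl(\det\bigl(\langle C_i^\theta,C_j^\theta\rangle\bigr)_{i,j\le k}\ne0\ \wedge\ \Psi_k(A_0,C_1^\theta,\dots,C_k^\theta)\Bigr).
\end{equation}

\paragraph{Algorithm \textsc{ExactParametricLMI}}
\begin{enumerate}
\item For $1\le k\le\min(n,N-1)$, compute a straight-line program for $\cH_k$ and a point $G_k$.
\item Build $\Psi$ and a straight-line program for its polynomials.
\item Return $\Phi(y)=\Psi(A_0(y),\dots,A_n(y))$.
\end{enumerate}

\subsection{Proof of correctness}

\begin{theorem}\label{thm:correct}
For every input $A$, the formula $\Phi$ defines $\cP$.
\end{theorem}

\begin{proof}
Fix $y\in\R^t$. A Gram determinant in \eqref{eq:universal} is non-zero exactly when its matrices are independent. If a clause holds, Proposition~\ref{prop:psi} therefore gives a positive semidefinite matrix in $A(y,\R^n)$.

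Conversely, let $y\in\cP$, and let $k$ be the dimension of the span of $A_1(y),\dots,A_n(y)$. If $k=0$, then $\Psi_0$ holds. Otherwise the clause $(k,\theta)$ given by Lemma~\ref{lem:rank} holds.
\end{proof}

\section{Proof of regularity}\label{sec:reg}

Let $f(X,Z)=XZ+ZX$, the symmetrized complementarity equation of \cite{AHO}. It is bilinear, takes values in $\Sym$, and vanishes on $W$. For generic $a$, the span $L$ of $A_1,\dots,A_k$ has dimension $k$, and $\cE_a\times\cF_a$ has direction $L\times L^\perp$.

\begin{proof}[Proof of Lemma~\ref{lem:reg} (1)]
Let $W_r'$ be the open subset of $W_r^\circ$ where $df:\Sym^2\to\Sym$ is onto. It contains $(J_r,I-J_r)$, where $df(S,S)=2S$ for all $S\in\Sym$. On $W_r'$, the tangent space of $W_r$ is contained in $\ker df$. Both have dimension $N$, so they are equal.

Consider the map
\[
W_r\times\Sym^k\times\CC^k\to\cA_k,\qquad
(X,Z,(A_i)_i,x)\mapsto\Bigl(X-\sum x_iA_i,\ (A_i)_i,\ (\langle A_i,Z\rangle)_i\Bigr).
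\]
Its source is irreducible and has the same dimension as its target. Its fibre over a generic $a$ is identified with $V_a\cap W_r$. By a dimension count, this fibre lies in $W_r'$. By Sard's theorem, the differential of the map is bijective at each point of the fibre. The kernel of this differential is isomorphic to $\ker df\cap(L\times L^\perp)$. Hence $df$ is invertible on $L\times L^\perp$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg} (2)]
We use the classical Bezoutian construction. Fix $(X^0,Z^0)\in V_a$. For $X\in\Sym$, consider the linear map
\[
\Theta_X:L\times L^\perp\to\Sym,\qquad(\dot X,\dot Z)\mapsto f(\dot X,Z^0)+f(X,\dot Z).
\]
In fixed bases, $\det\Theta_X$ is a polynomial of degree at most $N-k$ in $X$. It does not vanish at $X^0$, by item 1. For any other point $(X,Z)\in V_a$, bilinearity gives
\[
\Theta_X(X-X^0,Z-Z^0)=f(X,Z)-f(X^0,Z^0)=0,
\]
so $\det\Theta_X=0$. This shows that $X\ne X^0$, and that $\det\Theta_X/\det\Theta_{X^0}$ is a Lagrange polynomial for $X^0$ on $\cX_a$.
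\end{proof}

\section{Complexity analysis}\label{sec:complexity}

\subsection{Degree bounds}

Let $1\le k\le\min(n,N-1)$, and put $E_k=4N(k+1)(\delta_k+\delta_{k-1})$.

\begin{proposition}\label{prop:degree}
Every element of $\cH_k$ has degree at most $E_k$, and $E_k\le10m^3D$.
\end{proposition}

\begin{proof}
Let $h=P/Q$ be a non-zero $h_{u,v,j}$ in lowest terms. A point of $\cX_a$ enters the determinant \eqref{eq:h} with degree at most $3N$ through its row and $N$ through its column. So $h$ is a polynomial of degree at most $4N$ in \emph{each} point of $\cX_a$.

Split the variables into the $k+1$ blocks $A_0,(A_1,b_1),\dots,(A_k,b_k)$. It suffices to bound the degrees of $P$ and $Q$ in each block $i$ by $4N(\delta_k+\delta_{k-1})$. Take a line $a(s)=a+sa'$, with $a$ generic and $a'$ generic among the vectors supported in block $i$. It misses $\{P=Q=0\}$, which has codimension at least $2$. Hence the larger of the two degrees in block $i$ is the number of poles of $h(a(s))$ on $\PP^1$, counted with multiplicity.

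\emph{Counting poles.} The triples $(s,X,Z)$ with $(X,Z)\in V_{a(s)}$ form, after removing finitely many values of $s$, a smooth curve $\mathcal C$ unramified over the $s$-line. Let $\overline{\mathcal C}$ be its smooth completion, which may be disconnected. For $p\in\overline{\mathcal C}$, let $\pi(p)\ge0$ be the largest pole order at $p$ of an entry of $X$.

A point $p$ of ramification index $e_p$ above $s_0\in\PP^1$ accounts for $e_p$ of the $\delta_k$ Puiseux expansions of $X$ at $s_0$. Each of these has pole order $\pi(p)/e_p$. So the pole order of $h$ at $s_0$ is at most $4N\sum_{s(p)=s_0}\pi(p)$. It remains to show that
\begin{equation}\label{eq:poles}
\sum_{p\in\overline{\mathcal C}}\pi(p)\le\delta_k+\delta_{k-1}.
\end{equation}
A generic linear form $\psi(X)$ has pole order $\pi(p)$ at every $p$. The left side of \eqref{eq:poles} is therefore the number of points of $\mathcal C$ with $\psi(X)=c$, for generic $c\in\CC$. These points are isolated solutions in $\CC\times W$ of
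\begin{equation}\label{eq:system}
X\in\cE_{a(s)},\qquad Z\in\cF_{a(s)},\qquad\psi(X)=c .
\end{equation}

\emph{Counting solutions.} Let $A_i'$ be the matrix part of block $i$ of $a'$. The $k+2\le N+1$ vectors $(1,A_0),(0,A_1),\dots,(0,A_k),(0,A_i')$ of $\CC\times\Sym$ are independent. Complete them to a basis, and let $z_0,\dots,z_N$ be the coordinates of $(1,X)$ in it. They are affine functions of $X$, and
\[
X\in\cE_{a(s)}\iff z_{k+1}=sz_i\ \text{ and }\ z_{k+2}=\dots=z_N=0 .
\]
Among the $k$ equations of $\cF_{a(s)}$, at most one involves $s$, with degree $1$.

Let $\overline W$ be the closure of $W$ in $\PP^N\times\PP^N$, and let $\sigma,\xi,\zeta$ be the hyperplane classes for $s,X,Z$. The number of isolated zeros of $N+1$ multihomogeneous polynomials on $\PP^1\times\overline W$ is at most the intersection number of their classes \cite[\S12.2]{Ful}. For \eqref{eq:system}, this bound is
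\[
\xi^{N-k}(\xi+\sigma)\,\zeta^{k-1}(\zeta+\sigma)\cdot[\PP^1\times\overline W]
=\bigl(\xi^{N-k}\zeta^k+\xi^{N-k+1}\zeta^{k-1}\bigr)\cdot[\overline W].
\]
It equals $\delta_k+\delta_{k-1}$ by Theorem~\ref{thm:nrs} (3), which proves \eqref{eq:poles}.

Finally, $j\delta_j\le(m-1)D$ for $1\le j\le k$. This gives $(k+1)\delta_k\le2(m-1)D$ and $(k+1)\delta_{k-1}\le3(m-1)D$, the latter being clear for $k=1$. So $E_k\le20N(m-1)D\le10m^3D$.
\end{proof}

We only need a rough estimate of $D$. See \cite{FS} for a related lower bound.

\begin{lemma}\label{lem:size}
Let $\nu=\min(n,N)$ and $\beta=(eN/\nu)^\nu$. Then $D\ge m$ and $\beta^{1/1024}\le D\le\beta^3$. Moreover $\binom Nk\le\beta$ for all $k\le\nu$.
\end{lemma}

\begin{proof}
The function $(eN/k)^k$ bounds $\binom Nk$ and increases on $[1,N]$. This gives the last claim, as well as $\beta\ge N$. By Lemma~\ref{lem:reg} and the bilinear B\'ezout bound, $\delta_k\le\binom Nk$. So $D\le N^2\beta\le\beta^3$.

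Let $1\le c\le m-1$ and $k=\binom{c+1}2$. Then $\delta(k,m,m-c)$ is the degree of the variety of symmetric matrices of corank at least $c$, and by \cite{HT,NRS},
\[
\delta(k,m,m-c)=\prod_{j=0}^{c-1}\frac{\binom{m+j}{c-j}}{\binom{2j+1}{j}}
\ge\prod_{j=0}^{c-1}\frac{(m/c)^{c-j}}{4^j}\ge\Bigl(\frac m{4c}\Bigr)^k .
\]
For $c=1$ the equality gives $D\ge m$. If $\nu<64$, then $\beta\le(eN)^{64}\le D^{256}$. Otherwise take $c=\lfloor\sqrt\nu/8\rfloor$. Then $\nu/512\le k\le\nu/64$ and $m/(4c)\ge2m/\sqrt\nu\ge2$. Hence $D\ge(4m^2/\nu)^{\nu/1024}\ge\beta^{1/1024}$.
\end{proof}

\subsection{Computing the polynomials of $\cH_k$}

We use the bilinear case of a result of Safey El Din and Schost.

\begin{proposition}[{\cite[Prop.~5]{SaSc}}]\label{prop:solver}
Let $\K$ be a field of characteristic $0$. Consider $N$ polynomials over $\K$ of degree at most $1$ in each of two blocks of $k$ and $N-k$ variables. A probabilistic algorithm using $(N\binom Nk)^{O(1)}$ operations in $\K$ returns, with probability at least $7/8$, a parametrization of their nonsingular solutions by the roots of a squarefree polynomial in $\K[T]$. Otherwise it fails or returns a parametrization of smaller degree.
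\end{proposition}

\begin{proposition}\label{prop:precomp}
Step 1 of the algorithm can be performed in $D^{O(1)}$ operations in $\Q$, with success probability at least $3/4$. It also yields the numbers $\delta_k$ and $E_k$.
\end{proposition}

\begin{proof}
We treat $k=1,2,\dots$ in turn, and work over $\K=\Q(a)$.

\emph{Arithmetic in $\K$.} An element of $\K$ is stored as a quotient of two nodes of one growing straight-line program. Each field operation adds $O(1)$ instructions. In a program of length $\gamma$ all nodes have degree at most $2^\gamma$. So a non-zero node vanishes at a random integer point with $(\gamma+\eta)$-bit coordinates with probability at most $2^{-\eta}$ \cite{Sch}. This provides zero tests, as well as points where given non-zero nodes do not vanish. Thus $D^{O(1)}$ operations and tests in $\K$ cost $D^{O(1)}$ operations in $\Q$. With $\eta=O(\log D)$, the total probability of an error in these choices is at most $1/8$.

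\emph{Critical points.} Parametrize $\cE_a$ and $\cF_a$ by linear algebra, and apply Proposition~\ref{prop:solver} to $XZ+ZX=0$. By Lemma~\ref{lem:size}, this takes $D^{O(1)}$ operations in $\K$. Repeat $O(\log N)$ times and keep an output of largest degree, so that the failure probability over all $k$ is at most $1/8$. By Lemma~\ref{lem:reg}, the nonsingular solutions include $V_a$. A gcd with the entries of $XZ$ removes the others. We obtain a squarefree $\mu\in\K[T]$ of degree $\delta_k$ and a matrix $X(T)$ over $\K[T]$ that maps the roots of $\mu$ bijectively onto $\cX_a$.

\emph{The functions $h_{u,v,j}$.} For $g=g_{u,v}$, compute the matrices $\mathsf K$ and $\mathsf H$ of size $\delta_k$ defined by
\[
\kappa(X(T),X(T'))\equiv\sum_{i,j<\delta_k}\mathsf K_{ij}T^iT'^j \bmod(\mu(T),\mu(T')),
\qquad
\mathsf H_{ij}=\sum_{\mu(\vartheta)=0}g(X(\vartheta))\,\vartheta^{i+j}.
\]
The entries of $\mathsf H$ are traces in $\K[T]/(\mu)$. Let $\mathsf V$ be the Vandermonde matrix of the roots and $\mathsf G=\operatorname{diag}(g(X(\vartheta)))$. Then $\mathsf H=\mathsf V^T\mathsf G\mathsf V$, and \eqref{eq:h} equals
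\[
\det(I+\lambda\mathsf G\mathsf V\mathsf K\mathsf V^T)=\det(I+\lambda\mathsf H\mathsf K).
\]
This gives all $h_{u,v,j}$ in $D^{O(1)}$ operations in $\K$.

\emph{Lowest terms.} Here we follow Kaltofen \cite{Kal}. Let $h\neq0$ be stored as $R_1/R_2$, and let $P/Q$ be its reduced form. Choose a rational point $\omega$ with $R_2(\omega)\ne0$. As $Q$ divides $R_2$, we may normalize $Q(\omega)=1$. A generic line through $\omega$ misses $\{P=Q=0\}$. So the restrictions of $P$ and $Q$ to $\omega+s(a-\omega)$ are coprime in $\K[s]$, and they have degree at most $E_k$. Run the program for $R_1,R_2$ on this line modulo $s^{2E_k+1}$. Pad\'e approximation recovers both restrictions, and setting $s=1$ gives $P$ and $Q$ as elements of $\K$.

\emph{Removing divisions.} Here we follow Strassen \cite{Str}. Let $P$ be stored as $R_3/R_4$, and choose a rational point $\omega'$ with $R_4(\omega')\ne0$. Evaluate $R_3/R_4$ at $\omega'+s(a-\omega')$ in $\Q[a][s]/(s^{E_k+1})$. This requires inverting only the rational number $R_4(\omega')$. Since $\deg P\le E_k$, summing the coefficients in $s$ gives a straight-line program for $P$. The same applies to $Q$.

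Finally, $G_k$ is a random point at which none of these polynomials vanishes.
\end{proof}

\subsection{Arithmetic complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness is Theorem~\ref{thm:correct}. Step 1 is covered by Proposition~\ref{prop:precomp}, and depends only on $(m,n)$. Let $E=\max_kE_k$, so that $2N\le E\le10m^3D$.

Each $P\in\cH_k$ has at most $(E+1)^3$ coefficients in \eqref{eq:expand}. A straight-line program for them is obtained by interpolation in $(s,\tau,\rho)$. The sign of the leading non-zero coefficient is described by a formula of size $E^{O(1)}$. The determinants in $\Psi_0$ and in \eqref{eq:universal} have division-free programs of length $(nm)^{O(1)}$ \cite{Str}. So Step 2 costs $(nD)^{O(1)}$, and this also bounds the size of $\Psi$ and the length of its program.

The $C_i^\theta$ are linear in $A_1,\dots,A_n$. By Proposition~\ref{prop:degree}, the polynomials of $\Psi$ thus have degree at most $E$, and those of $\Phi$ have degree at most $dE$. Composing the program of $\Psi$ with that of $A$ proves item 2.

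For item 1, consider the grid of all $y\in\mathbb N^t$ with $\sum y_i\le dE$. It has $\mathcal M=\binom{dE+t}t$ points. A polynomial of degree at most $dE$ can be evaluated on this grid, or interpolated from its values there, in $\tilde O(t\mathcal M)$ operations \cite{HS}. We evaluate the $(n+1)N$ entries of the $A_i$, run the program of $\Psi$ at each grid point, and interpolate its $(nD)^{O(1)}$ outputs. The total is \eqref{eq:new}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A hypersurface in the boundary of the feasible set}

Fix $1\le k\le N-1$ and $1\le r\le m-1$ with $\delta(k,m,r)>0$. Let $\cK$ be the set of real feasible tuples $M=(M_0,\dots,M_{k-1})\in\Sym^k$. The variety
\[
\mathcal J=\{(X,Z,M_1,\dots,M_{k-1},x)\in W_r^\circ\times\Sym^{k-1}\times\CC^{k-1}\mid\langle M_i,Z\rangle=0\text{ for all }i\}
\]
is a vector bundle over $W_r^\circ$, hence smooth and irreducible. Map it to $\Sym^k$ by setting $M_0=X-\sum x_iM_i$, and let $\Sigma$ be the Zariski closure of the image. It is irreducible and defined over $\Q$.

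The real points of $\mathcal J$ with $X,Z\succeq0$ form a non-empty open subset of its real locus, because the ranks are constant. They are therefore Zariski dense in $\mathcal J$, and their image $\Sigma^+$ is Zariski dense in $\Sigma$.

The variety $\Sigma$ is a coisotropic hypersurface of a determinantal variety. Its degree is known from \cite{Kohn,JS}, and similar boundary arguments appear in \cite{SiSt,FS}. We prove what we need directly.

\begin{lemma}\label{lem:sigma}\leavevmode
\begin{enumerate}
\item Each point of $\Sigma^+$ is a limit of strictly feasible tuples and a limit of robustly infeasible tuples.
\item $\Sigma$ is the zero set of an irreducible form $F$ with rational coefficients, and $\deg F\ge k\,\delta(k,m,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Adding $\varepsilon I$ to $M_0$, with $\varepsilon>0$, gives a strictly feasible tuple. Next, all of $M_0,\dots,M_{k-1}$ are orthogonal to $Z\ne0$. Project them orthogonally on the hyperplane $Z_\varepsilon^\perp$, where $Z_\varepsilon=Z+\varepsilon I\succ0$. Perturb $M_1,\dots,M_{k-1}$ within this hyperplane to make them independent, and subtract $\varepsilon I$ from $M_0$. These changes can be made to tend to $0$ with $\varepsilon$. If the new tuple satisfies $\sum_{i\ge0}x_iM_i\succeq0$ with $x_0\ge0$, pairing with $Z_\varepsilon$ gives $x_0=0$ and then $\sum x_iM_i=0$. So it is robustly infeasible.

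2. By item 1, $\Sigma^+$ lies in $\partial\cK$, a semi-algebraic set with empty interior. So $\Sigma\ne\Sym^k$.

Take a generic $a\in\cA_k$. For $(X,Z)\in V_a\cap W_r^\circ$, write $X=A_0+\sum x_iA_i$ and $\varphi=b^Tx$. The matrices $M_i=A_i-(b_i/b_k)A_k$, for $1\le i<k$, are orthogonal to $Z$, and
\[
X=A_0+(\varphi/b_k)A_k+\sum_{i<k}x_iM_i .
\]
So the line $s\mapsto(A_0+sA_k,M_1,\dots,M_{k-1})$ meets $\Sigma$ at $s=\varphi/b_k$. This is a generic line along the first factor, and it would miss a variety of codimension at least $2$. Hence $\Sigma$ is a hypersurface, with an irreducible equation $F$.

The $\delta(k,m,r)$ values of $\varphi$ are distinct. To see this, vary $b$ and follow one critical point. Since $X$ keeps rank $r$, we have $dX=UX+XU^T$ for some $U$. Thus $b^Tdx=\langle dX,Z\rangle=0$, and $\partial\varphi/\partial b=x$. Two branches with the same function $\varphi$ would have the same $X$, contradicting Lemma~\ref{lem:reg}. So $F$ has degree at least $\delta(k,m,r)$ in $M_0$.

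Let $\mathrm{GL}_k(\CC)$ act on tuples by linear combinations. The image of $\mathcal J$ consists of the tuples for which some $(X,Z)\in W_r^\circ$ has $Z$ orthogonal to all $M_i$ and $X=\sum_{i\ge0}x_iM_i$ with $x_0\ne0$. A given such tuple stays in the image under a Zariski open neighbourhood of the identity. So $\Sigma$ is invariant, and the group multiplies $F$ by a character $\det^j$. Then $F$ is homogeneous of degree $j\ge\delta(k,m,r)$ in each $M_i$.
\end{proof}

\subsection{Hard parametric instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $(k,r)$ attaining the maximum that defines $D$. Then $k-1\le n$ and $\deg F\ge D$.

\emph{A local description of $\cK$.} The Zariski closure of $\partial\cK$ is a proper subvariety containing the hypersurface $\Sigma$, so $\Sigma$ is one of its components. Pick $M^*\in\Sigma^+$ on no other component, with $\nabla F(M^*)\ne0$. It has a real open neighbourhood $O$ such that $O\cap\partial\cK\subset\Sigma$ and both sets $O^\pm=O\cap\{\pm F>0\}$ are connected. Each of them lies in $\cK$ or in its complement. By Lemma~\ref{lem:sigma} (1), both the interior and the exterior of $\cK$ meet $O$. Changing the sign of $F$ if needed, we get
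\begin{equation}\label{eq:sides}
O^+\subset\cK,\qquad O^-\cap\cK=\emptyset .
\end{equation}

\emph{The input.} Let $M(c,y)$ be the $k$-tuple of symmetric matrices of degree $d$ in $y$ with indeterminate coefficients $c$, and put $f_c(y)=F(M(c,y))$. Replacing the constant coefficients by the entries of $M(c,y)$ is an automorphism of $\Q[c,y]$. So $f_c(y)$ is irreducible in $\Q[c,y]$. Let $\mathcal U$ be the set of real $c$ such that
\begin{itemize}
\item $M(c,\cdot)$ maps the closed unit ball of $\R^t$ into $O$;
\item $f_c$ takes both signs in the open unit ball;
\item $f_c$ has degree $d\deg F$.
\end{itemize}
All three conditions are open. The first two hold for $M^*+\varepsilon y_1\nabla F(M^*)$ with $\varepsilon>0$ small, and the third is generic. So $\mathcal U\ne\emptyset$. By Hilbert's irreducibility theorem, the rational $c$ for which $f_c$ is irreducible in $\Q[y]$ are dense for the Euclidean topology \cite[Ch.~9]{Lang}. Choose one in $\mathcal U$. Put $A_i=M_i(c,y)$ for $i<k$, and $A_i=0$ for $k\le i\le n$.

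\emph{The degree bound.} Let $\Phi$ define a dense subset of $\cP$, and let $\Pi$ be the product of its non-zero polynomials. Suppose that $f_c$ does not divide $\Pi$. Their common zeros then have codimension at least $2$, and there are none if $t=1$. So the open unit ball contains a segment that avoids them and joins a point with $f_c>0$ to a point with $f_c<0$.

Let $y^*$ be a point of this segment where $f_c$ changes sign. Since $\Pi(y^*)\ne0$, the formula $\Phi$ is constant on an open neighbourhood of $y^*$. By \eqref{eq:sides}, this neighbourhood contains points outside $\cP$, so $\Phi$ is false on it. It also contains points of $\cP$, which contradicts density. Hence the irreducible polynomial $f_c$ divides a non-zero polynomial of $\Phi$, whose degree is then at least $dD$.
\end{proof}

The proof applies to any $(k,r)$ with $k\le n+1$ and $\delta(k,m,r)>0$. For $k=n+1$, the inputs it produces are dense in $\mathcal U$, hence Zariski dense among all inputs. So, for $n\le N-2$, no genericity assumption on $A$ avoids the lower bound $d(n+1)\max_r\delta(n+1,m,r)$.

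\end{document}
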